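# Object Identification with Rotated Gaussian Variants: The Error of Simple Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple selector, in the sense of Ritter and Gallegos, identifies the regular one among $b$ variants by scoring each variant separately. We ask how small its error can be made by any choice of the reference measure. Our variants are orthogonal images of a standard normal vector in $\mathbb R^d$, observed in uniformly random order with independent Gaussian noise of size $\sigma\le1$. If the orthogonal matrices commute, the optimal error equals the mean reciprocal of a return time, up to factors depending only on $b$ and $d$. For almost all rotation angles in $k$ common planes it is $\sigma^{k/(k+b-1)+o(1)}$, whereas the Bayesian error is $O(\sigma^{2k})$. The return-time formula holds for all orthogonal matrices if and only if $b=2$ or $d\le2$. For infinitely many $b$ we give rotations of $\mathbb R^3$, no product of which is the identity, such that the Bayesian error tends to zero with $\sigma$ while every simple selector succeeds with probability below $5/\sqrt{b-1}$.

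## 1. INTRODUCTION

Suppose that $b$ observations $x_1,\dots,x_b$, called variants, are presented in unknown order, and that we must find the regular one, $Z_1$. Ritter and Gallegos [12] study the *simple selector*. For equal prior probabilities, it chooses the $x_h$ that maximizes the density of $Z_1$ with respect to a reference measure $\rho$. They show that, under conditions of exchangeability or reversibility, a suitable $\rho$ makes this selector Bayesian, and they apply this to Gaussian linear models. They also show, by a cycle on three points, that a suitable $\rho$ need not exist [12, Example 2.4.2].

We ask how far the method reaches when these conditions fail. We consider variants that show one Gaussian object in several poses $S_1=I,S_2,\dots,S_b\in O(d)$, each with noise of size $\sigma$. Let $e(\sigma)$ be the infimum of the error of the simple selector over *all* reference measures. Let $N_\sigma(y)$ be the least $n\ge1$ such that some product of $n$ factors from $S_2,\dots,S_b$ moves $y$ by at most $n\sigma$. Our main result, Theorem 3.5, states that for commuting matrices and $0<\sigma\le1$,
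$$e(\sigma)\asymp E\,\frac1{N_\sigma(Y)},\qquad Y\sim N(0,I_d).$$
The constants depend neither on the matrices nor on $\sigma$. Thus approximate cycles account for the whole error, and its rate is governed by the arithmetic of the rotation angles.

Without commutativity there is a second obstruction, a spectral gap, which operates even when there are no cycles. For Haar-almost all $(S_2,\dots,S_b)\in SO(d)^{b-1}$, with $d\ge2$ and $k=\lfloor d/2\rfloor$, our results give the following as $\sigma\to0$.

| Case | Simple selection, $e(\sigma)$ | Bayesian error |
|---|---|---|
| $b=2$ | $\sigma^{k/(k+1)+o(1)}$ | $O(\sigma^{2k})$ |
| $d=2$ | $\sigma^{1/b+o(1)}$ | $O(\sigma^2)$ |
| $b,d\ge3$ | at least $c/\log^2(2/\sigma)$ | $O(\sigma^2)$ |

Section 2 introduces the model and bounds the Bayesian error. Section 3 proves the main theorem. Its upper bound rests on a lemma in the geometry of numbers, which yields a nearly optimal score built from sawtooth functions. Section 4 treats noncommuting rotations.

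Separable rules have been compared with Bayes rules for independent observations, see Han and Niles-Weed [6]. We know of no earlier small-noise rates for the dependent models of [12]. The duality between cycles and scores is old, however. Qualitatively, it underlies Conley's theorem on Lyapunov functions [5]. In finite digraphs it is the duality between fractional cycle packings and feedback sets, which holds up to logarithmic factors by Seymour [14]. Our bounds lose only a constant. Nathanson and Sullivan [11] used a single sawtooth function to bound feedback arc sets in Cayley digraphs of $\mathbb Z/p\mathbb Z$. Our lemma gives the correct order for all finite abelian groups with a fixed number of generators (Proposition 3.8). Section 4 is a measurable counterpart of the digraphs of large girth without small feedback sets due to Alon and Seymour, see [14]. It relies on the spectral estimates of [2, 3, 10, 15].

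*General notation.* We write $1..b=\{1,\dots,b\}$ and $m=b-1$. Vectors in $\mathbb R^m$ are indexed by $2..b$, and $\mathbf e_j$ denotes a unit vector. The symbols $|\cdot|$ and $|\cdot|_1$ denote the Euclidean and $\ell^1$ norms, and $\|x\|_{\mathbb Z}$ is the maximum-norm distance from $x$ to the nearest integer vector. The fractional part of $t$ is $\{t\}$, and $t^\pm=\max(\pm t,0)$. Lattices have full rank. The dual $\Lambda^*$ of a lattice $\Lambda$ consists of the linear forms that are integral on $\Lambda$.

## 2. ROTATED VARIANTS AND THEIR RETURN TIME

### 2.1. The Statistical Model

Let $b\ge2$, $S_1=I$, $S_2,\dots,S_b\in O(d)$, and $0<\sigma\le1$. With independent standard normal vectors $Y,R_1,\dots,R_b$, put
$$Z_j=S_jY+\sigma R_j,\qquad j\in1..b.\tag{1}$$
We observe $Z_T=(Z_{T(1)},\dots,Z_{T(b)})$, where $T$ is an independent uniform permutation, and wish to estimate $T^{-1}(1)$.

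The vector $Z=(Z_1,\dots,Z_b)$ is normal with nonsingular covariance. Regression on $Z_1$ therefore shows that (1) is an instance of the Gaussian linear model [12, (24)]. All variants have the same distribution.

### 2.2. Error Probability

A *score* is a Borel function $g:\mathbb R^d\to\mathbb R$. It selects a position in $\operatorname{argmax}_hg(x_h)$, ties being broken uniformly at random. Every simple selector is of this form. Conversely, $g$ gives the simple selector of the $\sigma$-finite reference measure $\rho=e^{-g}P_{Z_1}$.

Let $\operatorname{err}(g)$ be the error probability of $g$, and let $e(\sigma)=\inf_g\operatorname{err}(g)$. Let $\operatorname{err}_{BS}$ be the Bayesian error, which is the minimum over all selectors. With
$$\delta_g(y)=P\Big[\max_{j\ge2}g(Z_j)\ge g(Z_1)\,\Big|\,Y=y\Big]$$
we have
$$\tfrac12E\,\delta_g(Y)\le\operatorname{err}(g)\le E\,\delta_g(Y).\tag{2}$$

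### 2.3. Definition: Return Time

A *word* of length $n\ge1$ is a sequence $v=(j_1,\dots,j_n)$ in $2..b$. Its product is $S_v=S_{j_n}\cdots S_{j_1}$. For any $\sigma>0$, the *return time* $N_\sigma(y)$ is the least $n$ for which some word of length $n$ satisfies $|S_vy-y|\le n\sigma$. We put
$$\Psi(\sigma)=E\,[1/N_\sigma(Y)].$$

### 2.4. Lemma

*(a) $\Psi(\sigma)\ge\sigma/(1+2\sqrt d)$ for $\sigma\le1$.*

*(b) $\Psi(L\sigma)\le L^d\,\Psi(\sigma)$ for $L\ge1$.*

*(c) $\Psi(\sigma)\to1/\nu$ as $\sigma\to0$, where $\nu\le\infty$ is the least length of a word with product $I$.*

*Proof.* Part (a) follows from $N_\sigma(y)\le1+2|y|/\sigma$ and Jensen's inequality. For (b), note that $N_{L\sigma}(y)=N_\sigma(y/L)$ and that the density of $Y/L$ is at most $L^d$ times that of $Y$. For (c), almost no $y$ is fixed by a product $S_v\ne I$. Since there are finitely many words of each length, $N_\sigma(y)\to\nu$ almost everywhere, and dominated convergence applies. ∎

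### 2.5. Notation

Commuting orthogonal matrices have a common normal form. We may identify $\mathbb R^d$ isometrically with $\mathbb C^k\times\mathbb R^{d-2k}$, for some $k\ge0$, so that $S_j$ multiplies the complex coordinate $y_l$ by $e^{2\pi i\theta_{lj}}$ and each real coordinate by $\pm1$. Let $\Theta$ be the $k\times m$ matrix with columns $\theta_j=(\theta_{lj})_l$, $j\in2..b$. The *square* of any product $S_v$ fixes the real coordinates.

### 2.6. Proposition

*Let the matrices be fixed and let $\sigma\to0$.*

*(a) If they commute and all $\theta_{lj}$ are irrational, then $\operatorname{err}_{BS}=O(\sigma^{2k})$.*

*(b) If $S_2,\dots,S_b\in SO(d)$ have infinite order, then $\operatorname{err}_{BS}=O(\sigma^2)$.*

*Proof.* Let $\mathcal L=\{(S_1y,\dots,S_by):y\in\mathbb R^d\}$ and $R=(R_1,\dots,R_b)$. Consider the selector that rearranges the observation to be nearest to $\mathcal L$ and selects the first entry. If it errs, some permutation $\pi$ with $j:=\pi(1)\ne1$ satisfies $\operatorname{dist}(Z_\pi,\mathcal L)\le\sigma|R|$. Hence
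$$\operatorname{dist}\big((S_{\pi(i)}Y)_i,\mathcal L\big)\le2\sigma|R|.$$
The left side is the norm of a linear function of $Y$ with kernel
$$V_\pi=\{y:S_{\pi(i)}y=S_iS_jy\text{ for all }i\}.$$
Conditioning on $R$ shows that this event has probability $O(\sigma^{\operatorname{codim}V_\pi})$. Choose $t\ge1$ with $\pi^t(1)=1$.

In case (a), induction gives $S_{\pi^n(1)}y=S_j^ny$ for $y\in V_\pi$. Thus $S_j^ty=y$, and the complex coordinates of $y$ vanish.

In case (b), the equalities $S_{\pi(i)}=S_iS_j$ cannot all hold, since they would imply $S_j^t=I$. So $V_\pi$ is fixed pointwise by a nontrivial element of $SO(d)$ and has codimension at least 2. ∎

### 2.7. Example: Normal Reference Measures

Lebesgue measure, normal distributions, and the reference measures [12, (26)] all lead to polynomial scores of degree at most 2. Such scores satisfy $\operatorname{err}(g)\ge1/324$ in every model (1).

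Indeed, $\Delta=g(Z_2)-g(Z_1)$ has mean zero. If it vanishes almost surely, use (2). Otherwise, hypercontractivity [7, Chapter 5] gives $E\Delta^4\le81(E\Delta^2)^2$, and Hölder's inequality yields
$$P[\Delta>0]\ge\frac{(E|\Delta|)^2}{4E\Delta^2}\ge\frac{(E\Delta^2)^2}{4E\Delta^4}\ge\frac1{324}.$$
Small errors therefore require reference measures of a different kind.

## 3. MATCHING BOUNDS FOR COMMUTING MATRICES

We need three lemmas. The first says that every approximate cycle forces an error.

### 3.1. Lemma

*Let $n\ge2$, and let $y_0,\dots,y_n=y_0$ satisfy $|y_i-S_{j_i}y_{i-1}|\le2\sigma$ with $j_i\in2..b$. Then every score satisfies $\sum_{i=0}^{n-1}\delta_g(y_i)\ge a_d$, where $a_d>0$ depends on $d$ alone.*

*Proof.* Let $B_1,\dots,B_n$ be independent and uniform on the unit ball. Put $B_0=B_n$ and $x_i=y_i+\sigma B_i$. Since $x_n=x_0$, at least one of the events $g(x_i)\ge g(x_{i-1})$ occurs.

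Write $x_i=S_{j_i}y_{i-1}+\sigma(h_i+B_i)$, where $|h_i|\le2$. The vectors $B_{i-1}$ and $h_i+B_i$ are independent. Their densities are at most $A_d$ times the standard normal density, for a constant $A_d$. Hence
$$P[g(x_i)\ge g(x_{i-1})]\le A_d^2\,\delta_g(y_{i-1}).$$
Summing over $i$ proves the claim with $a_d=A_d^{-2}$. ∎

### 3.2. The Flatness Theorem

We use the following theorem of Khinchin, see [8]. For each $r\ge1$ there is a constant $F_r$ such that, if a nonempty compact convex set $K\subset\mathbb R^r$ misses a translate of a lattice $\Lambda$, then some nonzero $w\in\Lambda^*$ satisfies
$$\max_Kw-\min_Kw\le F_r.$$
The usual statement concerns sets with interior points. The general case follows by enlarging $K$ slightly.

We need a one-sided consequence that provides a whole spanning family of dual vectors. In it, the origin may lie on the boundary of $K$.

### 3.3. Lemma

*There are constants $C_r$ with the following property. Let $\Lambda$ be a lattice in an $r$-dimensional real vector space, and let $K$ be a compact convex set with $K\cap\Lambda=\{0\}$. Then every linear form is a nonnegative combination of at most $r$ forms $w\in\Lambda^*$ that satisfy $w\ge-C_r$ on $K$.*

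*Proof.* We use induction on $r$, with $C_0=0$ and $C_r=C_{r-1}+1+2F_r$.

Let $r\ge1$. The set $K$ misses every nontrivial coset of $2\Lambda$ in $\Lambda$. By 3.2, and since $0\in K$, there is a nonzero $w_0\in\Lambda^*$ with $|w_0|\le2F_r$ on $K$. Dividing by an integer, we may assume that $w_0(\lambda_0)=1$ for some $\lambda_0\in\Lambda$. With $H=\ker w_0$, we then have $\Lambda=(\Lambda\cap H)\oplus\mathbb Z\lambda_0$.

We claim that each $w'\in(\Lambda\cap H)^*$ with $w'\ge-C_{r-1}$ on $K\cap H$ extends to some $w\in\Lambda^*$ with $w\ge-C_r$ on $K$.

First extend $w'$ by $w'(\lambda_0)=0$, so that $w'\in\Lambda^*$. The image of $K$ under $(w_0,w')$ is a compact convex subset of the plane that does not contain $(0,-C_{r-1}-1)$. By strict separation, there are real $\alpha,\beta$ with
$$\alpha w_0+\beta w'>-\beta\,(C_{r-1}+1)\quad\text{on }K.$$
Evaluation at $0$ shows that $\beta>0$. Let $t$ be an integer nearest to $\alpha/\beta$. Then $w=w'+tw_0$ lies in $\Lambda^*$, and $w\ge-C_{r-1}-1-F_r$ on $K$. This proves the claim.

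Now let $\ell$ be a linear form. Represent $\ell|_H$ by the induction hypothesis and extend each term as in the claim. The resulting combination differs from $\ell$ by a form vanishing on $H$, that is, by a nonnegative multiple of $w_0$ or of $-w_0$. Both of these forms are at least $-C_r$ on $K$. ∎

The third lemma turns such a representation into a score.

### 3.4. Lemma

*Let $c_i\ge0$ and $\beta_i,t_i\in\mathbb R$ be finitely many numbers with $\sum_ic_it_i<0$. If $\tau$ is uniform on $[0,1)$, then*
$$P\Big[\sum_ic_i\{\beta_i+t_i+\tau\}\ge\sum_ic_i\{\beta_i+\tau\}\Big]\le\sum_it_i^-.$$

*Proof.* Off an event of probability at most $t_i^-$, we have $\{\beta_i+\tau\}+t_i\ge0$, and therefore $\{\beta_i+t_i+\tau\}\le\{\beta_i+\tau\}+t_i$. Multiply by $c_i$ and sum. ∎

### 3.5. Theorem

*There are constants $c_d>0$ and $C_{b,d}$ such that, for all commuting $S_2,\dots,S_b\in O(d)$ and all $0<\sigma\le1$,*
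$$c_d\,\Psi(\sigma)\le e(\sigma)\le C_{b,d}\,\Psi(\sigma).\tag{3}$$
*In particular, for such matrices, $e(\sigma)\to0$ as $\sigma\to0$ if and only if no word has product $I$.*

*Proof.* The last assertion follows from (3) and Lemma 2.4(c). We use the coordinates of 2.5.

*Lower bound.* Order the words by length and then lexicographically. Let $A_v$ be the set of those $y$ for which $v$ is the first word satisfying the inequality in 2.3. These sets partition $\mathbb R^d$. Each is invariant under every orthogonal matrix that commutes with all $S_j$.

Fix $v=(j_1,\dots,j_n)$. The matrix $S_v$ multiplies $y_l$ by $e^{2\pi i\alpha_l}$ with $|\alpha_l|\le\frac12$. Let $Q$ multiply $y_l$ by $e^{-2\pi i\alpha_l/n}$ and fix the real coordinates. Then $Q$ commutes with all $S_j$, and $Q^{2n}S_v^2=I$. Since $4|\alpha|\le|e^{2\pi i\alpha}-1|\le2\pi|\alpha|$ for $|\alpha|\le\frac12$,
$$|Qy-y|\le\frac{\pi}{2n}|S_vy-y|\le2\sigma,\qquad y\in A_v.$$

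Put $j_{n+i}=j_i$. For $y\in A_v$, the points $y_i=Q^iS_{j_i}\cdots S_{j_1}y$, $0\le i\le2n$, form a cycle as in Lemma 3.1. Each map $y\mapsto y_i$ preserves both $A_v$ and the law of $Y$. Integrating the inequality of that lemma over $A_v$ gives
$$a_d\,P[Y\in A_v]\le2n\,E[\delta_g(Y);\,Y\in A_v].$$
Divide by $2n$ and sum over $v$. Since $N_\sigma=n$ on $A_v$, inequality (2) yields $\operatorname{err}(g)\ge a_d\Psi(\sigma)/4$.

*Upper bound.* Here $C$ denotes constants depending only on $b$ and $d$. We proceed in four steps.

(i) *Shells.* For $l\in1..k$, let $r_l(x)=1$ if $|x_l|<2\sigma$. Otherwise let $r_l(x)$ be the power of two with $r_l(x)\sigma\le|x_l|<2r_l(x)\sigma$. The countably many level sets of $\mathbf r=(r_1,\dots,r_k)$ are called shells. They are invariant under all $S_j$. We claim that
$$P[\mathbf r(Z_j)\ne\mathbf r(Y)]\le C\sigma,\qquad j\in1..b.\tag{4}$$

Condition on $\varepsilon=\sigma|R_j|$. If $r_l(Z_j)\ne r_l(Y)$, then $|Y_l|$ is within $\varepsilon$ of one of the numbers $h=2^s\sigma$, $s\ge1$. The density of $|Y_l|$ is $te^{-t^2/2}\le1$. Hence the numbers $h\le2\varepsilon$ together contribute probability at most $3\varepsilon$. Each $h>2\varepsilon$ contributes at most $4\varepsilon he^{-h^2/8}$. The sum of $he^{-h^2/8}$ over a geometric progression of ratio 2 is bounded by an absolute constant. Summing over $l$ and taking expectations proves (4).

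(ii) *A lattice for each shell.* In $\mathbb R^m\times\mathbb R^k$ consider the lattice
$$\Lambda=\{(n,\,z-\Theta n):n\in\mathbb Z^m,\ z\in\mathbb Z^k\}.$$
Its dual consists of the forms
$$w(n,u)=\kappa\cdot(\Theta n+u)+\kappa'\cdot n,\qquad\kappa\in\mathbb Z^k,\ \kappa'\in\mathbb Z^m.\tag{5}$$

Fix a shell $\mathbf r$. Put $\|u\|_{\mathbf r}=\max_lr_l|u_l|$, read as $0$ if $k=0$. For $n\in[0,\infty)^m\setminus\{0\}$ define
$$\Phi(n,u)=|n|_1+\frac{\|u\|_{\mathbf r}^{\,d+1}}{|n|_1^{\,d}}.$$
The function $\Phi$ is positively homogeneous. It is convex, because $|n|_1$ is linear on the orthant and $(t,u)\mapsto t\,(1+\|u/t\|_{\mathbf r}^{d+1})$ is the perspective of a convex function. Moreover, $\Phi\ge\max(|n|_1,\|u\|_{\mathbf r})$. So $\Phi$ attains a minimum $M_{\mathbf r}\ge1$ on the lattice points in its domain.

The set $K=\{0\}\cup\{\Phi\le M_{\mathbf r}/2\}$ is convex and bounded. It is closed, since $n\to0$ in $K$ forces $u\to0$. Also $K\cap\Lambda=\{0\}$. By Lemma 3.3 and homogeneity, there are at most $m+k$ forms $w_i\in\Lambda^*$ and coefficients $c_i\ge0$ such that, on the domain of $\Phi$,
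$$\sum_ic_iw_i(n,u)=-\sum_jn_j,\qquad w_i(n,u)\ge-\frac{C\,\Phi(n,u)}{M_{\mathbf r}}.\tag{6}$$

(iii) *The score.* Let $\kappa_i$ belong to $w_i$ as in (5). Define the phases $a(x)\in[0,1)^k$ by $x_l=|x_l|e^{2\pi ia_l(x)}$, with $a_l(x)=0$ if $x_l=0$. On the shell $\mathbf r$ put
$$g_\tau(x)=\sum_ic_i\{\kappa_i\cdot a(x)+\tau\},\qquad\tau\in[0,1).$$
Doing this on every shell defines a score on $\mathbb R^d$.

Let $j\ge2$, and suppose that $Y,Z_1,Z_j$ lie in the shell $\mathbf r$. Almost surely their complex coordinates are nonzero. Choose $u\in[-\frac12,\frac12]^k$ with
$$a(Z_j)\equiv a(Z_1)+\theta_j+u\pmod{\mathbb Z^k}.$$
Thus $u$ is the phase difference between $Z_j$ and $S_jZ_1$. Two complex numbers with moduli at least $r_l\sigma$ and phase difference $u_l$ are at least $4r_l\sigma|u_l|$ apart. This applies when $r_l>1$, while $r_l|u_l|\le\frac12$ when $r_l=1$. Therefore
$$\|u\|_{\mathbf r}\le1+|Z_j-S_jZ_1|/\sigma\le1+|R_1|+|R_j|.$$

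Put $t_i=w_i(\mathbf e_j,u)$. By (5), $\kappa_i\cdot a(Z_j)\equiv\kappa_i\cdot a(Z_1)+t_i$ modulo 1. By (6), $\sum_ic_it_i=-1$. Lemma 3.4 and (6) show that the set of $\tau$ with $g_\tau(Z_j)\ge g_\tau(Z_1)$ has measure at most
$$C\,(1+|R_1|+|R_j|)^{d+1}/M_{\mathbf r(Y)}.$$
Sum over $j$ and take expectations. Using (2), (4), and the independence of $Y$ and the noise, we obtain
$$e(\sigma)\le\int_0^1\operatorname{err}(g_\tau)\,d\tau\le C\sigma+C\,E[1/M_{\mathbf r(Y)}].\tag{7}$$

(iv) *Comparison with the return time.* Let $y$ lie in the shell $\mathbf r$, and let $(n,u)\in\Lambda$ attain $M_{\mathbf r}$. Let $q\ge0$ be the least integer with $\|u\|_{\mathbf r}\le2^q|n|_1$. Then
$$M_{\mathbf r}\ge2^{(q-1)(d+1)}|n|_1.$$
The matrix $W=\prod_jS_j^{2n_j}$ is the product of a word of length $2|n|_1$. It multiplies $y_l$ by $e^{-4\pi iu_l}$ and fixes the real coordinates. Since $|y_l|<2r_l\sigma$,
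$$|Wy-y|\le8\pi k\sigma\|u\|_{\mathbf r}\le2|n|_1\cdot7d\,2^q\sigma.$$
Hence $N_{7d2^q\sigma}(y)\le2|n|_1$, and so
$$\frac1{M_{\mathbf r(y)}}\le C\sum_{q\ge0}\frac{2^{-q(d+1)}}{N_{7d2^q\sigma}(y)}.$$
By Lemma 2.4(b), the expectation of the right side at $y=Y$ is at most $C\sum_q2^{-q}\Psi(\sigma)$. Together with (7) and Lemma 2.4(a), this proves the upper bound. ∎

We next evaluate $\Psi$. For $k\ge1$, call $\Theta$ of *type* $(\omega,\omega')$ if there is $a>0$ with
$$\|\Theta n\|_{\mathbb Z}\ge a|n|_1^{-\omega},\qquad\|\Theta^T\kappa\|_{\mathbb Z}\ge a|\kappa|_1^{-\omega'}$$
for all nonzero $n\in\mathbb Z^m$ and $\kappa\in\mathbb Z^k$. The matrix is *badly approximable* if the first inequality holds with $\omega=m/k$. By Khinchin's transference principle [4, Chapter V], it is then of type $(m/k,k/m)$. Such matrices exist for all $k$ and $m$ [13].

### 3.6. Corollary

*Let the matrices commute and let $k\ge1$. The constants below may depend on the matrices.*

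*(a) If $\Theta$ is of type $(\omega,\omega')$, then $c\,\sigma^{\omega'/(1+\omega')}\le e(\sigma)\le C\sigma^{1/(1+\omega)}$.*

*(b) If $\Theta$ is badly approximable, then $e(\sigma)\asymp\sigma^{k/(k+b-1)}$.*

*(c) For Lebesgue-almost all $\Theta$, we have $e(\sigma)=\sigma^{k/(k+b-1)+o(1)}$ and $\operatorname{err}_{BS}=O(\sigma^{2k})$ as $\sigma\to0$.*

*Proof.* (a) A word of length $N$ moves $y$ by at least $4aN^{-\omega}\min_l|y_l|$. Hence
$$N_\sigma(y)^{1+\omega}\ge4a\min_l|y_l|/\sigma.$$
Since $E|Y_l|^{-1}<\infty$, the upper bound follows from (3).

For the lower bound, suppose that the box $[H,2H]^m\times[-\sigma H,\sigma H]^k$ misses $\Lambda$. By 3.2 and (5), some $(\kappa,\kappa')\ne0$ satisfies
$$H|\Theta^T\kappa+\kappa'|_1+2\sigma H|\kappa|_1\le F:=F_{m+k}.$$
If $\kappa=0$, then $H\le F$. Otherwise $a(\sigma H/F)^{\omega'}\le F/H$. Both alternatives fail for $H=C\sigma^{-\omega'/(1+\omega')}$ with $C$ large. For this $H$, the box contains a lattice point $(n,u)$.

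The product $\prod_jS_j^{2n_j}$ moves $y$ by at most $4\pi\sigma H|y|$. If $|y|\le1/(2\pi)$, this is at most $2|n|_1\sigma$, so that $N_\sigma(y)\le4mH$. Now use (3).

Part (b) is a special case of (a).

(c) For an integer vector $n\ne0$ and $\Theta$ uniform on the unit cube, $\Theta n$ is uniform modulo 1. The same holds for the transpose. By the Borel–Cantelli lemma, almost every $\Theta$ is therefore of type $(m/k+\varepsilon,k/m+\varepsilon)$ for every $\varepsilon>0$. Apply (a) and Proposition 2.6(a). ∎

The angles of a Haar-distributed rotation have a density by Weyl's integration formula. So Part (c) gives the first two rows of the table in the introduction.

### 3.7. Examples

Let $b=d=2$, and let $S_2$ be the rotation by $2\pi\theta$ with $\theta$ irrational. Then $\operatorname{err}_{BS}=O(\sigma^2)$ and $e(\sigma)\to0$.

(a) If $\theta$ is the golden ratio, then $e(\sigma)\asymp\sqrt\sigma$. By 2.7, normal reference measures do not even achieve an error tending to zero.

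(b) The convergence can be arbitrarily slow. Let $\eta$ be a positive function with $\eta(\sigma)\to0$ as $\sigma\to0$. Choose $\sigma_q\le1/q$ with $\eta(\sigma_q)\le q^{-2}$. By Baire's theorem, some irrational $\theta$ satisfies $\|q\theta\|_{\mathbb Z}<q\sigma_q$ for infinitely many $q$. For these $q$, we have $N_{\sigma_q}(y)\le q$ whenever $|y|\le1/(2\pi)$. Hence $\limsup_{\sigma\to0}e(\sigma)/\eta(\sigma)=\infty$.

The same lemmas settle the finite models that generalize [12, Example 2.4.2].

### 3.8. Proposition

*Let $Z_1$ be uniform on a finite abelian group $\mathcal E$, and let $Z_j=Z_1+a_j$ for $j\in2..b$. Let $\nu$ be the least length of a nonempty sum of $a_j$'s, repetitions allowed, that equals zero. Then*
$$\frac1{2\nu}\le\inf_g\operatorname{err}(g)\le\frac{2m^2C_m}{\nu}.$$
*The least number of arcs $x\to x+a_j$ that meet all directed cycles lies between $|\mathcal E|/\nu$ and $2m^2C_m|\mathcal E|/\nu$.*

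*Proof.* Consider the $|\mathcal E|$ translates of a shortest cycle. Every vertex lies on $\nu$ of them, so a set of arcs meeting all cycles has at least $|\mathcal E|/\nu$ distinct initial vertices. The arcs along which a score fails to decrease strictly form such a set. This gives both lower bounds, cf. (2).

For the upper bounds, apply Lemma 3.3 to
$$\Lambda=\Big\{n\in\mathbb Z^m:\sum_jn_ja_j=0\Big\},\qquad K=\{n\in[0,\infty)^m:|n|_1\le\nu/2\}.$$
We obtain $-\sum_jn_j=\sum_ic_iw_i(n)$, with at most $m$ terms and $w_i(\mathbf e_j)\ge-2C_m/\nu$. Modulo 1, each $w_i$ induces a character of the subgroup generated by the $a_j$. Extend it to a homomorphism $\chi_i:\mathcal E\to\mathbb R/\mathbb Z$. By Lemma 3.4, the score $\sum_ic_i\{\chi_i(x)+\tau\}$ fails to decrease strictly along a given arc with probability at most $2mC_m/\nu$. Sum over all arcs and choose $\tau$ suitably. ∎

## 4. IRREGULAR VARIANTS FROM NONCOMMUTING ROTATIONS

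### 4.1. Notation and Remarks

Let $G$ be the closure of the group generated by $S_2,\dots,S_b$. Let $L_0^2(G)$ be the space of real, square-integrable functions of mean zero with respect to Haar probability measure. On this space define
$$A\varphi(\gamma)=\frac1m\sum_{j=2}^b\varphi(S_j\gamma),\qquad A'=\frac{I+mA+mA^*}{2m+1}.$$
The operator $A'$ is self-adjoint and averages over $I$ and the $S_j^{\pm1}$. We have $\langle\varphi,A\varphi\rangle\le\langle\varphi,A'\varphi\rangle$. We use three known results.

(a) (Varjú [15, Theorem 6 and Corollary 7].) If $G$ is connected and semisimple, there is $c>0$, depending on the matrices, such that
$$\|A'\varphi\|_2\le1-c\log^{-2}(\|\varphi\|_{\rm Lip}+2)$$
for all Lipschitz $\varphi\in L_0^2(G)$ with $\|\varphi\|_2=1$.

(b) (Benoist and de Saxcé [2, Theorem 1.2], extending Bourgain and Gamburd [3].) If $G$ is connected with simple Lie algebra, and the maps $\operatorname{Ad}S_j$ have algebraic entries in a common basis, then $\|A'\|<1$.

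(c) (Lubotzky, Phillips, and Sarnak [10]; see also [9].) For each prime $p\equiv1\pmod4$ there are matrices $h_1,\dots,h_{(p+1)/2}\in SO(3)$ with rational entries that freely generate a free group and have the following property. The sum of the translations by the $p+1$ matrices $h_i^{\pm1}$ has norm at most $2\sqrt p$ on $L_0^2(SO(3))$. The bound is stated there for the sphere, on which every irreducible representation of $SO(3)$ occurs.

### 4.2. Lemma

*Let $g$ be a score.*

*(a) There are functions $\varphi_y\in L_0^2(G)$, $y\in\mathbb R^d$, with*
$$|\varphi_y|\le\tfrac12,\qquad\|\varphi_y\|_2^2\le\tfrac1{12},\qquad|\varphi_y(\gamma)-\varphi_y(\gamma')|\le|\gamma y-\gamma'y|/\sigma,$$
*such that*
$$\operatorname{err}(g)\ge E\Big[\tfrac1{12}-\langle\varphi_Y,A\varphi_Y\rangle\Big].\tag{8}$$

*(b) $1-\operatorname{err}(g)\le2\sqrt{\|A\|^2+1/m}$.*

*Proof.* We may replace $Y$ in (1) by $\Gamma Y$, where $\Gamma$ is Haar distributed on $G$ and independent of everything else. Condition on $Y=y$ throughout. The variables $g(Z_j)$ then have a common distribution function $F$. With independent uniform variables $\xi_j$, put
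$$U_j=(1-\xi_j)\,F(g(Z_j)-)+\xi_j\,F(g(Z_j)).$$
Each $U_j$ is uniform on $[0,1]$. If ties are broken in favor of the largest $\xi_j$, a correct selection implies $U_1\ge U_j$ for all $j$. Given $\Gamma$, the $U_j$ are independent, and the law of $U_j$ is a function of $S_j\Gamma$ that does not depend on $j$.

(a) Let $\varphi_y(\gamma)=E[U_1\mid\Gamma=\gamma]-\frac12$. The first two bounds hold because $U_1$ is uniform. The third holds because $\varphi_y(\gamma)+\frac12$ is the value at $\gamma y$ of a $[0,1]$-valued function convolved with $N(0,\sigma^2I)$. The gradient of such a convolution has norm at most $1/\sigma$.

Since $U_j-U_1$ has mean zero and modulus at most 1, we have for $j\ge2$
$$P[U_j>U_1]\ge E(U_j-U_1)^+\ge\tfrac12E(U_j-U_1)^2=\tfrac1{12}-E\,\varphi_y(\Gamma)\varphi_y(S_j\Gamma).$$
Average over $j$ and integrate over $y$.

(b) We may assume that $\alpha=\sqrt{\|A\|^2+1/m}$ is less than 1. Let $J$ be the number of indices $j\ge2$ with $U_j>1-\alpha$. The function $\psi(\gamma)=P[U_1>1-\alpha\mid\Gamma=\gamma]$ has mean $\alpha$ and variance at most $\alpha$. Hence $EJ=m\alpha$ and, by conditional independence,
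$$\operatorname{Var}J\le m\alpha+m^2\|A(\psi-\alpha)\|_2^2\le m^2\alpha^3.$$
Chebyshev's inequality gives $P[J=0]\le\alpha$. A correct selection implies $U_1>1-\alpha$ or $J=0$, so it has probability at most $2\alpha$. ∎

### 4.3. Theorem

*Suppose that $G=SO(d')$, acting on the first $d'$ coordinates, where $3\le d'\le d$. In (a) and (b), $c>0$ depends on the matrices but not on $\sigma\in(0,1]$.*

*(a) $e(\sigma)\ge c/\log^2(2/\sigma)$.*

*(b) If $d'\ne4$ and the matrices have algebraic entries, then $e(\sigma)\ge c$.*

*Proof.* The integrand in (8) is nonnegative.

(a) It suffices to bound the integrand below for $|y|\le1$. If $\|\varphi_y\|_2^2\le1/24$, it is at least $1/24$. Otherwise $\varphi_y/\|\varphi_y\|_2$ has Lipschitz norm at most $C/\sigma$, and 4.1(a) gives
$$\langle\varphi_y,A\varphi_y\rangle\le\tfrac1{12}\big(1-c\log^{-2}(C/\sigma+2)\big).$$

(b) By 4.1(b), the integrand is at least $(1-\|A'\|)/12>0$. ∎

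Almost every pair in $SO(d)$ generates a dense subgroup [1]. So Part (a) and Proposition 2.6(b) give the last row of the table in the introduction.

### 4.4. Corollary

*(a) For all $b,d\ge3$ there are $S_2,\dots,S_b\in SO(d)$ with rational entries such that $\Psi(\sigma)\to0$ and $\operatorname{err}_{BS}=O(\sigma^2)$, but $\inf_\sigma e(\sigma)>0$.*

*(b) Bounds of the form (3) hold for all tuples in $O(d)^{b-1}$ if and only if $b=2$ or $d\le2$.*

*(c) Let $d=3$, and let $b-2$ be a prime congruent to 1 modulo 4. Then the matrices in (a) can be chosen so that, for every $\sigma\in(0,1]$, every simple selector succeeds with probability less than $5/\sqrt{b-1}$.*

*Proof.* (a) Take $h_1,h_2$ from 4.1(c) with $p=5$, acting on the first three coordinates. Put $S_2=h_2$ and $S_j=h_1^{j-2}$ for $j\ge3$. By freeness, no word has product $I$, so Lemma 2.4(c) and Proposition 2.6(b) apply. Every proper closed subgroup of $SO(3)$ has an abelian subgroup of finite index. Hence $G=SO(3)$, and Theorem 4.3(b) applies.

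(b) Necessity follows from (a). If $b=2$ or $d\le2$, then either the matrices commute, or some $S_j$ is a reflection of the plane. In the latter case $S_j^2=I$, so $\Psi\ge\frac12$. Moreover, $(Z_1,Z_j)$ is then exchangeable, so $e(\sigma)\ge\frac14$ by (2). Both quantities are at most 1.

(c) Let $p=b-2$, and let $S_2,\dots,S_b$ be the $p+1$ matrices $h_i^{\pm1}h_1^2$. In each of them the exponent sum of $h_1$ is positive, so again no word has product $I$. The common factor $h_1^2$ acts isometrically on $L_0^2(SO(3))$. Hence $\|A\|^2\le4p/(p+1)^2\le4/m$. By Lemma 4.2(b), the success probability is at most $2\sqrt{5/m}<5/\sqrt m$. Theorem 4.3(b) applies as before. ∎

### 4.5. Discussion

(a) For commuting matrices, Theorem 3.5 shows how much can be gained by going beyond the reference measures of [12, Section 4]. Those have error at least $1/324$. Sawtooth scores reduce the error to the order of $\Psi(\sigma)$, and no reference measure does better.

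(b) The failure in Corollary 4.4 is of a different nature from that in [12, Example 2.4.2]. Without noise, and off a null set, the relation $y\to S_jy$ has no directed cycle. So for any finite collection of objects off this null set, some score selects correctly on all of them. Nevertheless, no Borel score has small error on the whole population, however small the noise is.

(c) We have not optimized the dependence of the constants on $b$ and $d$. For noncommuting rotations we have proved lower bounds only. In particular, we do not know whether $5/\sqrt{b-1}$ in Corollary 4.4(c) can be replaced by a bound close to $1/b$, the success probability of a blind guess.

## REFERENCES

1. H. Auerbach, Sur les groupes linéaires bornés III, *Studia Math.* **5** (1934), 43–49.
2. Y. Benoist and N. de Saxcé, A spectral gap theorem in simple Lie groups, *Invent. Math.* **205** (2016), 337–361; arXiv:1405.1808.
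3. J. Bourgain and A. Gamburd, On the spectral gap for finitely-generated subgroups of SU(2), *Invent. Math.* **171** (2008), 83–121.
4. J. W. S. Cassels, "An Introduction to Diophantine Approximation," Cambridge Univ. Press, 1957.
5. C. Conley, "Isolated Invariant Sets and the Morse Index," Amer. Math. Soc., 1978.
6. Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.
7. S. Janson, "Gaussian Hilbert Spaces," Cambridge Univ. Press, 1997.
8. R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies, *Ann. of Math.* **128** (1988), 577–602.
9. A. Lubotzky, "Discrete Groups, Expanding Graphs and Invariant Measures," Birkhäuser, 1994.
10. A. Lubotzky, R. Phillips, and P. Sarnak, Hecke operators and distributing points on the sphere I, II, *Comm. Pure Appl. Math.* **39** (1986), S149–S186; **40** (1987), 401–420.
11. M. B. Nathanson and B. D. Sullivan, Heights in finite projective space, and a problem on directed graphs, arXiv:math/0703418.
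12. G. Ritter and M. T. Gallegos, Bayesian object identification: variants, *J. Multivariate Anal.* **81** (2002), 301–334.
13. W. M. Schmidt, Badly approximable systems of linear forms, *J. Number Theory* **1** (1969), 139–154.
14. P. D. Seymour, Packing directed circuits fractionally, *Combinatorica* **15** (1995), 281–288.
15. P. P. Varjú, Random walks in compact groups, *Doc. Math.* **18** (2013), 1137–1175; arXiv:1209.1745.
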